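# Exact bounds to the accuracy of tail index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novak (*Bernoulli* **20** (2014) 979–989) gave a non-asymptotic lower bound to the probability that a tail index estimator has relative error at least $\varepsilon$. We find the minimax value of this probability up to a factor $1+o(1)$. The formula holds throughout the range $n^{-r}\ll\varepsilon\le\varepsilon_0$, where $n^{-r}$ is the optimal rate of estimation, so it covers moderate and large deviations. For one-sided errors we give matching non-asymptotic bounds that are also sharp when $\varepsilon\asymp n^{-r}$. We then show that no estimator is optimal at two essentially different levels $\varepsilon$, describe all attainable combinations of error exponents, and find the best exponent attainable by an estimator that does not depend on $\varepsilon$.

## 1. Introduction

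Insurance claims, financial returns and flood levels are commonly modelled by distributions whose tails decay like a power. Let $X,X_1,\dots,X_n$ be independent positive random variables (r.v.s) with a distribution function (d.f.) $F$ such that
$$
\mathbb P(X\ge x)=c_Fx^{-\alpha_F}\bigl(1+O(x^{-b\alpha_F})\bigr)\qquad(x\to\infty).\tag{1}
$$
Here $\alpha_F$ is the tail index, $c_F$ is the tail constant, and $b>0$. Put $r=b/(1+2b)$. The question is how small the probability of a given error in estimating $\alpha_F$ can be made, uniformly over a non-parametric class of such distributions.

Hall and Welsh [14] showed that no estimator converges uniformly at a rate faster than $n^{-r}$. Extensions are due to Drees [10], Pfanzagl [21] and Beirlant et al. [3]. Drees [11] approximated local experiments by a white noise model. He obtained upper and lower bounds to the asymptotic minimax risk under zero–one loss, and confidence intervals of almost minimal length. Those results concern errors of the order of the optimal rate.

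Novak [20] treated errors of all sizes up to a constant. By his Theorem 1, for any estimator $\hat\alpha_n$, all large enough $n$ and $0\le v\le\mathrm{const}\cdot n^r$, there are $F_0,F_1$ obeying (1) such that
$$
\max_{i\in\{0,1\}}\mathbb P_i\bigl(|\hat\alpha_n/\alpha_{F_i}-1|\,\alpha_{F_i}^{r/b}c_{F_i}^rn^r\ge v/2\bigr)\ge(1-v^{1/r}/8n)^{2n}/4.\tag{2}
$$
No matching upper bound is given there.

Later, Carpentier and Kim [7] and Boucheron and Thomas [5] found the order of the price of not knowing $b$. Sasaki and Wang [23] and Zhou [24] studied uniformly valid confidence sets of a fixed level. Gösgens et al. [13] obtained logarithmic asymptotics of large and moderate deviations of Hill's estimator, and proved an optimality property among scale-invariant functions of a given number of order statistics. Their results are pointwise in $F$.

In other models, minimax large deviations were studied on the logarithmic scale by Korostelev [18] and by Puhalskii and Spokoiny [22]. Sharp parametric lower bounds in the zone of moderate deviations are due to Ermakov [12].

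This paper replaces the right-hand side of (2) by an asymptotically exact expression. We construct a least favourable pair of distributions and an estimator that attains the resulting bound, including the factor in front of the exponential. As in [20], the range of the tail index is unrestricted. Since (2) concerns all $v$ at once, we also determine what a single estimator can achieve at several levels.

The idea of inverting the likelihood ratio test of a least favourable pair is due to Huber [15]; see also [16]. Related testing arguments for convex classes appear in [4, 9, 17], and the exponential tilting that we use follows Bahadur and Ranga Rao [2]. Two difficulties are specific to the present problem: the tail constant is an unknown nuisance parameter, and the least favourable likelihood ratio is not monotone.

## 2. Results

Fix $b>0$, $A>0$ and $0<c<\bar c<\infty$. Let $\mathcal H$ be the class of distributions on $(0,\infty)$ such that, for some $\alpha_F>0$ and $c_F\in[c,\bar c]$,
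$$
\bigl|c_F^{-1}x^{\alpha_F}\mathbb P_F(X\ge x)-1\bigr|\le Ax^{-b\alpha_F}\qquad(x>0,\ x\ge x_F),\tag{3}
$$
where $x_F$ is the left end-point of $F$. This is the class of [20] with its constants specified. The distributions need not have densities. Set
$$
R_n(\varepsilon)=\inf_{\hat\alpha_n}\sup_{F\in\mathcal H}\mathbb P_F\bigl(|\ln(\hat\alpha_n/\alpha_F)|\ge\varepsilon\bigr),\qquad
R_n^*(\varepsilon)=\inf_{\hat\alpha_n}\sup_{F\in\mathcal H}\max_{\pm}\mathbb P_F\bigl(\pm\ln(\hat\alpha_n/\alpha_F)\ge\varepsilon\bigr).
$$
Since $(1\pm\tanh\varepsilon)\cosh\varepsilon=e^{\pm\varepsilon}$, the quantity $R_n(\varepsilon)$ is also the minimax probability of the event $|\hat\alpha_n/\alpha_F-1|\ge\tanh\varepsilon$. The same holds for the estimation of $1/\alpha_F$. Thus both losses in Theorem 1 of [20] are covered.

We first define the exponent. Put $\kappa=e^{2\varepsilon}$ and
$$
L(y)=y-Ay^{1+b},\quad U(y)=y+Ay^{1+b},\quad L_1(y)=L(y^\kappa),\quad U_1(y)=U(y^\kappa),
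$$
and let $p=U_1'/L'$, $q=L_1'/U'$. Let $0<y_1<y_2$ and $m>0$ solve
$$
p(y_1)=q(y_2)=m=\frac{L_1(y_2)-U_1(y_1)}{U(y_2)-L(y_1)}.\tag{4}
$$
Let $w_*$ be the point of maximum of $L_1/U$. For $w\in[y_2,w_*]$ put
$$
M_w(\lambda)=c\int_0^{y_1}p^\lambda\,dL+c\,m^\lambda\bigl(U(y_2)-L(y_1)\bigr)+c\int_{y_2}^wq^\lambda\,dU+q(w)^\lambda\bigl(1-cU(w)\bigr)
$$
and $\Lambda_w(\lambda)=\ln M_w(\lambda)-\lambda\ln M_w(1)$. Choose a solution $s\in(0,1)$, $w\in(y_2,w_*)$ of
$$
\Lambda_w'(s)=0,\qquad M_w(s)=q(w)^{s-1}M_w(1).\tag{5}
$$
We show in Section 3 that (4) and (5) can be solved for all small $\varepsilon$. Set
$$
I=I(\varepsilon)=-\Lambda_w(s),\qquad \sigma^2=\Lambda_w''(s),\qquad z=\sqrt{2nI}.
$$

To describe $I$ for small $\varepsilon$, let $0<t_1<t_2<1$ be the unique solution of
$$
\ln(t_2/t_1)=(1+1/b)(t_1^b+t_2^b),\qquad t_1(1+t_1^b)=t_2(1-t_2^b),\tag{6}
$$
and put
$$
K=\frac{1+b}{1+2b}\bigl(1+t_1^{1+2b}-t_2^{1+2b}\bigr)-\frac{1-t_1^{1+b}-t_2^{1+b}}{1+b}.\tag{7}
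$$
Denote $g=c^r(bA)^{-r/b}$ and $g_F=c_F^r(bA)^{-r/b}$. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 1.** *There are positive constants $\varepsilon_0$ and $C$, depending only on $b,A,c,\bar c$, such that the following statements hold for $0<\varepsilon\le\varepsilon_0$.*

(i) *For every $\alpha>0$ there are $F_0,F_1\in\mathcal H$ with $\alpha_{F_0}=\alpha$, $c_{F_0}=c$ and $\alpha_{F_1}=\kappa\alpha$ such that, for all $n\ge1$ and every estimator,*
$$
\max_{i\in\{0,1\}}\mathbb P_i\bigl(|\ln(\hat\alpha_n/\alpha_{F_i})|\ge\varepsilon\bigr)\ge\tfrac12\exp\bigl(-nI-\sigma\sqrt n/2\bigr).\tag{8}
$$

(ii) *For every $n$ such that $z^2\ge\varepsilon$,*
$$
\bigl|R_n^*(\varepsilon)/\bar\Phi(z)-1\bigr|\le C\varepsilon(1+1/z),\tag{9}
$$
$$
R_n^*(\varepsilon)\le R_n(\varepsilon)\le\bar\Phi(z)\bigl(1+C\varepsilon(1+1/z)\bigr)+e^{-(1+1/b)z^2/2}.\tag{10}
$$

(iii) *If $\varepsilon=\varepsilon_n\le\varepsilon_0$ is any sequence with $n^r\varepsilon_n\to\infty$, then*
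$$
R_n(\varepsilon)\sim R_n^*(\varepsilon)\sim\frac{e^{-nI}}{s^{1-s}(1-s)^s\,\sigma\sqrt{2\pi n}}.\tag{11}
$$

(iv) *As $\varepsilon\to0$,*
$$
I(\varepsilon)\sim K(g\varepsilon)^{1/r},\qquad s\to1/2,\qquad\sigma^2\sim8I.\tag{12}
$$

*The lower bounds in* (ii) *and* (iii) *remain true with $\mathcal H$ replaced by $\{F_0,F_1\}$.*

Relation (11) includes the case of fixed $\varepsilon$. On the scale used in (2), parts (ii) and (iv) give at once the following.

**Corollary 2.** *For every fixed $v>0$,*
$$
R_n^*\bigl(v/(gn^r)\bigr)\to\bar\Phi\bigl(\sqrt{2Kv^{1/r}}\bigr).
$$
*If $v\to\infty$ and $v=o(n^r)$, then $\ln R_n\bigl(v/(gn^r)\bigr)\sim-Kv^{1/r}$.*

Let us compare this with (2). For the pair used in [20], the least admissible $A$ in (3) tends to $\max_{t\ge1}t^{-b\alpha}\ln t=1/(eb\alpha)$ as the two indices merge. With this $A$ we get $g=c^r(e\alpha)^{r/b}$, a constant multiple of the information functional of [20]. So the dependence of that functional on $\alpha$ reflects the choice of $A$.

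In the normalisation of Corollary 2, the bound (2) then tends to $\frac14\exp(-(2/e)^{1/b}v^{1/r})$. We show below that $K\le e^{-1/b}/2$. Hence the exponent in (2) is at least $2^{1+1/b}$ times the true one. For $b=1$ we have $t_1\approx0.1230$, $t_2\approx0.8345$ and $K\approx0.136$, against $2/e\approx0.736$.

The estimator that attains (11) depends on $\varepsilon$. The next theorem shows that removing this dependence multiplies the best possible exponent by $2^{-1/b}$.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $C,\varepsilon_1>0$ and estimators $\hat\alpha_n$ such that, for all $n\ge1$, $F\in\mathcal H$ and $0<\varepsilon\le\varepsilon_1$,*
$$
\mathbb P_F\bigl(|\ln(\hat\alpha_n/\alpha_F)|\ge\varepsilon\bigr)\le C\exp\bigl(-(1-\delta)2^{-1/b}Kn(g_F\varepsilon)^{1/r}\bigr).\tag{13}
$$
*Conversely, let $\hat\alpha_n$ be any estimators for which $n^r\ln(\hat\alpha_n/\alpha_F)$ is bounded in probability as $n\to\infty$, uniformly in $F\in\mathcal H$. If $\varepsilon_n\to0$ and $n^r\varepsilon_n\to\infty$, then*
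$$
\sup_{F\in\mathcal H}\mathbb P_F\bigl(|\ln(\hat\alpha_n/\alpha_F)|\ge\varepsilon_n\bigr)\ge\exp\bigl(-(2^{-1/b}+o(1))Kn(g\varepsilon_n)^{1/r}\bigr).\tag{14}
$$

Since $1/r>2$, the bound (13) decays faster in $\varepsilon$ than a Gaussian tail. The estimator is built by a variant of Lepski's method [19]. The distinction between estimators that do and do not depend on the confidence level is familiar from mean estimation [8]. For the cost of tuning a confidence interval to the wrong quantile of its length in Gaussian models, see [1].

Our last theorem describes all trade-offs between finitely many levels.

**Theorem 4.** *Let $\varepsilon_n\to0$ and $n^r\varepsilon_n\to\infty$. Let $v_1,\dots,v_N$ and $\beta_1,\dots,\beta_N$ be positive numbers. A sequence of estimators satisfying*
$$
\sup_{F\in\mathcal H}\mathbb P_F\bigl(|\ln(\hat\alpha_n/\alpha_F)|\ge v_i\varepsilon_n\bigr)\le\exp\bigl(-(\beta_i^2+o(1))nI(\varepsilon_n)\bigr)\qquad(1\le i\le N)\tag{15}
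$$
*exists if and only if*
$$
\frac{\beta_i+\beta_j}2\le\Bigl(\frac{v_i+v_j}2\Bigr)^{1/(2r)}\qquad(1\le i,j\le N).\tag{16}
$$

The best value at a single level is $\beta_i=v_i^{1/(2r)}$. By strict convexity, it cannot be attained at two distinct levels.

The results have three limitations. The estimators use $b$, $A$ and $c$. The constants $\varepsilon_0$ and $C$ are not evaluated. When $z$ stays bounded, Theorem 1 determines the limit of $R_n^*$ but only brackets $R_n$.

## 3. Proofs

We construct a pair $F_0,F_1$ whose likelihood ratio is unimodal, and whose d.f.s lie on the boundaries of the bands (3) wherever that ratio varies. The likelihood ratio test for this pair then works for the whole class, and Lemma 5 turns it into an estimator. Lemma 6 evaluates the error probabilities. Both lemmas are stated and proved at the end of the section.

Write $\theta_F=\ln\alpha_F$, $\hat\theta=\ln\hat\alpha_n$ and
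$$
h=(\varepsilon/bA)^{1/b},\qquad I_F=I_F(\varepsilon)=Kc_Fh\varepsilon^2=K(g_F\varepsilon)^{1/r}.
$$
Throughout, $\varepsilon$ is small enough. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $n$ and $F\in\mathcal H$. Note that $h^{\varepsilon}\to1$.

By (3), the d.f. $G$ of $X^{-\alpha_F}$ satisfies
$$
c_FL\le G\le c_FU\tag{17}
$$
up to and including its right end-point. If that point is finite, then $\bar cU\ge1$ there. We assume that $\bar cU(4h)<1$, so (17) holds on $(0,4h]$.

### Proof of Theorem 1

**Step 1. The two distributions.** With $A_1=(1+b)A$,
$$
p(y)=\kappa y^{\kappa-1}\frac{1+A_1y^{\kappa b}}{1-A_1y^b},\qquad q(y)=\kappa y^{\kappa-1}\frac{1-A_1y^{\kappa b}}{1+A_1y^b}.
$$
On the interval where $L'>0$, the function $p$ increases from $0$ to $\infty$, and $q<p$. Where $q>0$, the function $\ln q$ is strictly concave in $\ln y$. Hence $q$ increases from $0$ to its maximum, decreases to $0$, and is negative afterwards.

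For $0<m\le\max q$, let $y_1(m)$ be the root of $p=m$ and $y_2(m)$ the largest root of $q=m$. All roots of $q=m$ exceed $y_1(m)$. The function
$$
\Delta(m)=(L_1-mU)(y_2(m))-(U_1-mL)(y_1(m))
$$
is continuous, with $\Delta'=L(y_1)-U(y_2)<0$ and $\Delta(0+)=\max L_1>0$.

If $y$ is the smallest root of $q=m$, then $L_1-mU$ decreases on $(0,y]$, whence
$$
(L_1-mU)(y)<(L_1-mU)(y_1)<(U_1-mL)(y_1).
$$
So the smallest root cannot serve in (4), and $\Delta(\max q)<0$. Therefore (4) has a unique solution.

For this solution put $d_1=(U_1-mL)(y_1)=(L_1-mU)(y_2)$. Then $d_1=\min(U_1-mL)<0$. Also $L_1-mU\le d_1$ on $[y_1,y_2]$, because this function first decreases and then increases there.

The function $L_1/U$ increases up to the point $w_*$, which solves
$$
\kappa-1=\frac{\kappa bAy^{\kappa b}}{1-Ay^{\kappa b}}+\frac{bAy^b}{1+Ay^b},
$$
and then decreases until it vanishes. Hence $w_*\sim h$. Since $d_1<0$, the derivative of $L_1/U$ at $y_2$ is positive, so $y_2<w_*$. Moreover, $q(w_*)=L_1(w_*)/U(w_*)>0$.

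Take $w\in[y_2,w_*]$ and put $d_2=L_1(w)-q(w)U(w)$. Define continuous functions $\nu,\mu,f$ by the following table.

| interval | $\nu$ | $\mu$ | $f$ |
|---|---|---|---|
| $[0,y_1]$ | $L$ | $U_1$ | $p$ |
| $[y_1,y_2]$ | $\min\{U,(U_1-d_1)/m\}$ | $m\nu+d_1$ | $m$ |
| $[y_2,w]$ | $U$ | $L_1$ | $q$ |
| $[w,\infty)$ | $\min\{U,(U_1-d_2)/q(w)\}$ | $q(w)\nu+d_2$ | $q(w)$ |

Both $\nu$ and $\mu$ increase from $0$ to $\infty$, we have $d\mu=f\,d\nu$, and
$$
L\le\nu\le U,\qquad L_1\le\mu\le U_1.\tag{18}
$$
On the second interval, (18) follows from $L_1-mU\le d_1\le U_1-mL$. On the fourth it follows from $L_1-q(w)U\le d_2\le U_1-q(w)L$. These last inequalities hold at $w$. Beyond $w$ the left side decreases, and the right side increases because $q(w)\le m$.

Let $Y$ have d.f. $\min\{c\nu,1\}$ under $\mathbb P_0$. Then $M_w(\lambda)=\mathbb E_0f(Y)^\lambda$. Put
$$
\ell=f/M_w(1),\qquad c_0=c,\qquad c_1=c/M_w(1),
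$$
and let $d\mathbb P_1/d\mathbb P_0=\ell(Y)$. Under $\mathbb P_1$ the d.f. of $Y$ is $\min\{c_1\mu,1\}$.

As $y_2<1/e$, we have $f\le m\le\kappa y_2^{\kappa-1}<1$. Also $M_w(1)\ge q(w_*)(1-cU(w_*))\to1$. Thus $c<c_1<\bar c$. By (18), the laws $F_0,F_1$ of $X=Y^{-1/\alpha}$ belong to $\mathcal H$. Their tail indices are $\alpha,\kappa\alpha$ and their tail constants are $c_0,c_1$.

It remains to choose $w$. The function $\Lambda_w(\lambda)=\ln\mathbb E_0\ell^\lambda$ is strictly convex and vanishes at $0$ and $1$. Its point of minimum $s=s_w\in(0,1)$ is continuous in $w$. The second equation in (5) reads $\mathbb E_0\ell^s=\ell(w)^{s-1}$.

If $w=y_2$, then $\ell\le\ell(w)$, so $\mathbb E_0\ell^s=\mathbb E_1\ell^{s-1}>\ell(w)^{s-1}$. If $w=w_*$, then $M_w(1)=cL_1(w)+q(w)(1-cU(w))=q(w)$, so $\mathbb E_0\ell^s<1=\ell(w)^{s-1}$. Hence (5) has a solution. We fix it and write $\Lambda=\Lambda_w$. Then
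$$
\mathbb E_0\ell^s=\mathbb E_1\ell^{s-1}=\ell(w)^{s-1}=e^{-I},\qquad\mathbb E_1\ell^{s-1}\ln\ell=0,\qquad \ell(w)>1.\tag{19}
$$

**Step 2. The limit of the likelihood ratio.** Put $k_\pm(t)=\ln t+(1+1/b)(1\pm t^b)$. Then
$$
\int_0^tk_\pm=t\ln t+(t\pm t^{1+b})/b=tk_\pm(t)-t\mp t^{1+b}.\tag{20}
$$
System (6) says that $k_+(t_1)=k_-(t_2)=m_0$ for some $m_0$, and that
$$
\Delta_0(m_0):=\int_0^{t_2}(k_--m_0)-\int_0^{t_1}(k_+-m_0)=0.
$$
As in Step 1, $t_2$ must be the larger root of $k_-=m_0$. With this choice $\Delta_0$ is strictly decreasing and is negative at $\max k_-$. For $m_0=0$ the larger root is $1$, and $\Delta_0(0)>0$ by (20). So (6) has a unique solution, $t_2<1$, and $k_-$ decreases on $[t_2,1]$.

Let $k$ be the continuous function that equals $k_+$ on $(0,t_1]$, is constant on $[t_1,t_2]$, equals $k_-$ on $[t_2,1]$ and vanishes beyond $1$. Direct integration shows that $\int t^{1+b}|k'(t)|\,dt$ equals the constant $K$ of (7).

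Wherever $k'(t)\neq0$, the integral $\int_0^tk$ is given by (20), with $\pm$ the sign of $k'(t)$. In particular $\int k=0$, so $\int tk'=0$. Integrating both expressions in (20) against $k'$ gives
$$
-\int k^2=\int tk'(t)\ln t\,dt+K/b=-\tfrac12\int k^2-K.
$$
Therefore
$$
\int tk'(t)\,dt=0,\qquad\int k^2=2K,\qquad\int tk'(t)\ln t\,dt=-K/r.\tag{21}
$$

This yields the bound on $K$ quoted in Section 2. The function $H(t)=\min\{t\ln t+t/b,0\}$ differs from $t\ln t+t/b$ by at most $t^{1+b}/b$. Hence $\int H'k=-\int Hk'\ge K/r-K/b=2K$. Since $\int (H')^2=e^{-1/b}$, the Cauchy–Schwarz inequality gives $2K\le e^{-1/b}$.

Next, locally uniformly in $t>0$,
$$
\frac{p(ht)/q(h)-1}{2\varepsilon}\to k_+(t),\qquad\frac{q(ht)/q(h)-1}{2\varepsilon}\to k_-(t).
$$
On bounded intervals the left-hand sides are $O(1+|\ln t|)$. We have $\Delta(m)=\int_0^{y_2}(q-m)\,dU-\int_0^{y_1}(p-m)\,dL$. So for $m=q(h)(1+2\varepsilon m_0)$ with fixed $m_0<\max k_-$, the points $y_i(m)/h$ converge to the corresponding roots of $k_\pm=m_0$, and $\Delta(m)/(2\varepsilon h)\to\Delta_0(m_0)$. By monotonicity, the solution of (4) satisfies $y_i/h\to t_i$.

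Put
$$
\psi(t)=(2\varepsilon)^{-1}\ln\bigl(\ell(ht)/\ell(w)\bigr),\qquad\chi(t)=t\psi'(t).
$$
This function has two properties.

**(A)** $\psi$ is continuous, piecewise smooth, and vanishes on $[2,\infty)$. The total variation of $\chi$ is $O(1)$, and $\chi\ge0$ on $(0,t_1/2)$. In particular, $|\psi(t)|\le C\ln(2/t)$ for $t\le2$.

**(B)** $\int\chi=O(\varepsilon)$, and $\chi(t)\to tk'(t)$ in $L^1$.

Property (A) holds because $\chi$ is monotone on $(0,y_1/h)$ and on $(y_2/h,w/h)$, and vanishes elsewhere. On these intervals it equals $1+(1+b)t^b+o(1)$ and $1-(1+b)t^b+o(1)$, respectively.

To prove (B), let $Z=2\varepsilon\psi(Y/h)$. By (19), $\mathbb E_0e^{sZ}=1/\ell(w)=\mathbb E_0e^Z$. Since $|e^x-e^{sx}-(1-s)x|\le(1-s)x^2e^{|x|}$, we get
$$
|\mathbb E_0Z|\le\mathbb E_0Z^2e^{|Z|}=O(\varepsilon^2h).
$$
On the other hand, (18) gives
$$
\mathbb E_0Z=-2\varepsilon c\int\nu(ht)\psi'(t)\,dt=-2\varepsilon ch\Bigl(\int\chi+O(\varepsilon)\Bigr).
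$$
Thus $\int\chi=O(\varepsilon)$. Any limit point $t_3\in[t_2,1]$ of $w/h$ therefore satisfies $\int_0^{t_3}tk'=0$. By (21), and because $k'<0$ on $(t_2,1)$, this forces $t_3=1$. Now (B) follows by bounded convergence.

The function $k$ also has properties (A) and (B). Formulas (22), (23) below and Lemma 5 use only these properties, so they hold with $k$ in place of $\psi$.

**Step 3. Moments.** Let $F\in\mathcal H$, and let $u$ and $\lambda$ range over fixed bounded sets. Put
$$
V_u=X^{-\exp(\theta_F+u\varepsilon)}/h,\qquad\gamma=e^{-u\varepsilon},\qquad\phi(t)=h^{\gamma-1}t^\gamma.
$$
By (17), $G(ht)=c_Fh\{t+(\varepsilon/b)\omega(t)t^{1+b}\}$ for $t\le4$, where $|\omega|\le1$. Since $\mathbb P_F(V_u\le t)=G(h\phi(t))$,
$$
\mathbb E_F\psi(V_u)=-c_Fh\Bigl\{\int\phi\,\psi'+\frac\varepsilon b\int\omega(\phi)\phi^{1+b}\psi'\Bigr\}.
$$
By (A), (B) and (21), the first integral equals
$$
h^{\gamma-1}\int t^{\gamma-1}\chi(t)\,dt=\int\chi+u\varepsilon K/r+o(\varepsilon).
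$$
After a change of variable, the second equals
$$
\gamma^{-1}\int\omega(t)t^b\chi(\phi^{-1}(t))\,dt=\int\omega(t)t^{1+b}k'(t)\,dt+o(1).
$$
Therefore
$$
\mathbb E_F\psi(V_u)=-c_Fh\Bigl\{\int\chi+\varepsilon K(u+B_F)/r+o(\varepsilon)\Bigr\},\qquad|B_F|\le r/b=1-2r,\tag{22}
$$
where $B_F$ does not depend on $u$.

The same integration by parts gives $\mathbb E_F\psi^2(V_u)=(2K+o(1))c_Fh$. Since $\mathbb P_F(V_u\le t)\le Ch\sqrt t$ for $t\le2$, we also have $\mathbb E_F|\psi(V_u)|^3e^{|\lambda\varepsilon\psi(V_u)|}=O(h)$. By Taylor's formula,
$$
\ln\mathbb E_Fe^{\lambda\varepsilon\psi(V_u)}=\lambda\varepsilon\,\mathbb E_F\psi(V_u)+(\lambda^2+o(1))I_F.\tag{23}
$$
The same estimates show that, under the law tilted by $e^{\lambda\varepsilon\psi(V_u)}$, the r.v. $\varepsilon\psi(V_u)$ has variance $(2+o(1))I_F$ and third absolute central moment $O(\varepsilon I_F)$. So the moment condition of Lemma 6(a) holds with $\rho=O(\varepsilon)$ in all the applications below.

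Apply this to $F_0$ and $\xi=\ln\ell(Y)=2\varepsilon\psi(Y/h)+\ln\ell(w)$. We get $\Lambda''\sim8I_{F_0}$ uniformly on $[0,1]$. As $\Lambda(0)=\Lambda(1)=0$,
$$
\Lambda(\lambda)=-(4\lambda(1-\lambda)+o(1))I_{F_0},\qquad\Lambda'(\lambda)=(8\lambda-4+o(1))I_{F_0}.\tag{24}
$$
This proves (12). By (19), also $\ln\ell(w)=I/(1-s)=O(I)$.

**Step 4. Lower bounds.** Let $T=\sum_{i\le n}\ln\ell(Y_i)$ be the log-likelihood ratio of the sample. Given an estimator, put $D=\{\hat\theta\ge\theta_{F_0}+\varepsilon\}$. On $D^c$ we have $\hat\theta<\theta_{F_1}-\varepsilon$.

Let $\tilde{\mathbb E}$ refer to the law with density $e^{sT+nI}$ with respect to $\mathbb P_0$. Under this law $T$ has mean $0$ and variance $n\sigma^2$. By Jensen's inequality,
$$
\mathbb P_0(D)+\mathbb P_1(D^c)\ge\mathbb E_0\min\{1,e^T\}=e^{-nI}\,\tilde{\mathbb E}e^{-sT+\min\{0,T\}}\ge e^{-nI-\sigma\sqrt n/2}.
$$
This proves (8).

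By the Neyman–Pearson lemma, for every $\tau$,
$$
\max\{\mathbb P_0(D),\mathbb P_1(D^c)\}\ge\min\{\mathbb P_0(T\ge\tau),\mathbb P_1(T<\tau)\}.\tag{25}
$$
Take $\tau=0$. Apply Lemma 6(a) to $\xi$ under $\mathbb P_0$, and to $-\xi$ under $\mathbb P_1$, for which the cumulant generating function is $\Lambda(1-\lambda)$. This gives the lower bound in (9).

**Step 5. Upper bounds.** Put $T(\theta)=\sum_{i\le n}\ln\ell(X_i^{-\exp\theta})$. This is an increasing affine function of the sum $S(\theta)$ in Lemma 5. Given $\tau$, take the statistic $\tilde\theta$ of that lemma that corresponds to the equation $T(\theta)=\tau$, and set $\hat\theta=\tilde\theta+\varepsilon$. Outside an event of probability at most $\varepsilon e^{-z^2/\varepsilon}$,
$$
\hat\theta-\theta_F\ge\varepsilon\iff T(\theta_F)\ge\tau,\qquad\hat\theta-\theta_F\le-\varepsilon\iff T(\theta_F-2\varepsilon)\le\tau.\tag{26}
$$

For $a\in[c,\bar c]$, let $Y$ have d.f. $\min\{a\nu,1\}$ under $\mathbb P_0^a$ and d.f. $\min\{a\mu,1\}$ under $\mathbb P_1^a$. Thus $\mathbb P_i^{c_i}=\mathbb P_i$.

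For $0<x<\max\ell$, the set $\{\ell>x\}$ is an interval $(y',y'')$ with $y'\le y_1$ and $y''\in[y_2,w]\cup\{\infty\}$. By (17) and the table in Step 1,
$$
\mathbb P_F(y'<X^{-\alpha_F}<y'')\le\mathbb P_0^{c_F}(y'<Y<y''),
$$
$$
\mathbb P_F(y'<X^{-\alpha_F/\kappa}<y'')\ge\mathbb P_1^{c_F}(y'<Y<y'').
$$
Stochastic order is preserved by sums of independent r.v.s. Hence
$$
\mathbb P_F(T(\theta_F)\ge\tau)\le\mathbb P_0^{c_F}(T\ge\tau),\qquad\mathbb P_F(T(\theta_F-2\varepsilon)\le\tau)\le\mathbb P_1^{c_F}(T\le\tau).\tag{27}
$$

Only the tail constant now remains unknown. As $\ell$ is constant beyond $w$, the expectation of a function of $\ell(Y)$ under $\mathbb P_i^a$ is affine in $a$. Its value at $a=0$ is the value of that function at $\ell(w)$. So (19) gives
$$
\mathbb E_0^a\ell^s=\ell(w)^s-\frac ac\bigl(\ell(w)^s-e^{-I}\bigr),\qquad\mathbb E_1^a\ell^{s-1}=e^{-I},\qquad\mathbb E_1^a\ell^{s-1}\ln\ell=\Bigl(1-\frac a{c_1}\Bigr)e^{-I}\ln\ell(w).
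$$
Put $\Lambda_0^a(\lambda)=\ln\mathbb E_0^a\ell^\lambda$ and $\Lambda_1^a(\lambda)=\ln\mathbb E_1^a\ell^{-\lambda}$. Since $\ell(w)>1$ and $a\ge c$, these three identities imply
$$
\min_{\lambda>0}\Lambda_i^a(\lambda)\le-I,\quad\text{with strict inequality unless }a=c_i\qquad(i=0,1).\tag{28}
$$

The laws $\mathbb P_i^a$ correspond to members of $\mathcal H$, so Step 3 applies to them with $u=0$ and $u=-2$. It gives $\Lambda_i^a(\lambda)=\lambda\,O(I)+(4\lambda^2a/c+o(1))I$. Thus $\Lambda_i^a(\lambda_0)>0$ for a constant $\lambda_0$, and the minima in (28) are attained in $(0,\lambda_0)$.

Take $\tau=0$. By (28) and Lemma 6(a), both probabilities in (27) are at most $\bar\Phi(z)(1+C\varepsilon(1+1/z))$. As $\varepsilon e^{-z^2/\varepsilon}\le C\varepsilon\bar\Phi(z)$, relation (26) completes the proof of (9).

For the two-sided risk we show that the two errors in (26) cannot both be close to their maxima. By (22),
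$$
\mathbb E_FT(\theta_F-2\varepsilon)-\mathbb E_FT(\theta_F)=(4/r+o(1))nI_F.
$$
So at least one of $-\mathbb E_FT(\theta_F)$ and $\mathbb E_FT(\theta_F-2\varepsilon)$ is at least $(2/r+o(1))nI_F$. Apply the exponential Chebyshev inequality with parameter $1/(4r)$ to the corresponding sum. By (23), one of the two left-hand sides in (27) is at most
$$
e^{|\tau|/(4r)}\exp\bigl(-(1/(4r^2)+o(1))nI_F\bigr)\le e^{|\tau|/(4r)}e^{-(1+1/b)nI},\tag{29}
$$
because $1/(4r^2)=(1+1/(2b))^2>1+1/b$. With $\tau=0$ this proves (10).

**Step 6. Proof of (11).** Here limits are taken as $n\to\infty$, and $z\to\infty$ by (12). It suffices to consider convergent sequences $\varepsilon_n$. If $\varepsilon_n\to0$, then (11) follows from (9), (10), (12) and $\bar\Phi(z)\sim e^{-nI}/\sqrt{4\pi nI}$.

Suppose that $\lim\varepsilon_n>0$. Denote the right-hand side of (11) by $P_n$, and take $\tau=\ln((1-s)/s)$. This $\tau$ is bounded, and
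$$
e^{-s\tau}/s=e^{(1-s)\tau}/(1-s)=s^{s-1}(1-s)^{-s}.
$$
Let $a_n\in[c,\bar c]$ be arbitrary. Pass to a subsequence along which $y_1,y_2,w,s$ and $a_n$ converge.

The laws of $\xi$ under $\mathbb P_i$ and $\mathbb P_i^{a_n}$ are given explicitly in Step 1 and depend continuously on these parameters and on $\varepsilon$. So they converge weakly, and their cumulant generating functions converge on $[0,\lambda_0]$. The limit laws have absolutely continuous components, coming from the interval $(0,\lim y_1)$. The identities preceding (28), and hence (28) itself, hold for the limit laws.

By Lemma 6(b), $\mathbb P_0(T\ge\tau)\sim\mathbb P_1(T<\tau)\sim P_n$. So (25) gives $R_n^*\ge(1+o(1))P_n$.

Now consider $\mathbb P_0^{a_n}(T\ge\tau)$ and $\mathbb P_1^{a_n}(T\le\tau)$. If $\lim a_n\ne\lim c_i$, then the $i$th of these is $o(P_n)$, by the strict inequality in (28) for the limit law and the exponential Chebyshev inequality. If $\lim a_n=\lim c_i$, then the limit law is the same as for $\mathbb P_i$. In that case Lemma 6(b) and (28) bound the probability by $(1+o(1))P_n$.

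Thus both probabilities in (27) are at most $(1+o(1))P_n$, uniformly in $F$. By (29), the smaller of the two left-hand sides is $o(P_n)$. The exceptional event in (26) also has probability $o(P_n)$. Hence $R_n\le(1+o(1))P_n$. $\square$

### Proof of Theorem 3

Let $\hat\theta_\varepsilon$ be the statistic of Lemma 5 for the function $k$ and the threshold $0$. Let $\varepsilon\ge n^{-r}$, so that $z^2\ge\varepsilon$ for small $\varepsilon$. For $u=1-2r+2rx$, formulas (21) and (22) give
$$
\varepsilon\,\mathbb E_Fk(V_u)\le-(2x+o(1))I_F,\qquad\varepsilon\,\mathbb E_Fk(V_{-u})\ge(2x+o(1))I_F.
$$
Using (23) with $\lambda=\pm x$ and Lemma 5, we obtain
$$
\mathbb P_F\bigl(|\hat\theta_\varepsilon-\theta_F|\ge(1-2r+2rx)\varepsilon\bigr)\le3\exp\bigl(-(1+o(1))x^2nI_F(\varepsilon)\bigr),\tag{30}
$$
uniformly for $x$ in compact subsets of $(0,\infty)$.

Fix $\eta\in(0,1)$. Choose $\varepsilon_1$ so that the factor $1+o(1)$ in (30) is at least $1-\eta$ whenever $\varepsilon\le\varepsilon_1$ and $\eta\le x\le\eta+1/r$. If $\varepsilon<2n^{-r}$, then (13) holds for any estimator once $C$ is large. So assume that $2n^{-r}\le\varepsilon\le\varepsilon_1$.

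Consider the levels $e_j=(1+\eta)^jn^{-r}$, $j\ge0$, that do not exceed $\varepsilon_1$. Let $J_j$ be the closed interval with centre $\hat\theta_{e_j}$ and half-length $(1-2r+2r\eta)e_j$. Put $\theta_0^\circ=\hat\theta_{e_0}$, and let $\theta_j^\circ$ be the point of $J_j$ nearest to $\theta_{j-1}^\circ$. The estimator $\hat\theta$ is the last of these points. It does not depend on $\varepsilon$. By the construction,
$$
|\theta_i^\circ-\theta_F|\le\max\{|\theta_{i-1}^\circ-\theta_F|,\operatorname{dist}(\theta_F,J_i)\}.
$$

Let $j$ be the largest index with $2e_j\le\varepsilon$. Put $x_j=2-\eta$, and $x_i=\eta+e_j/(re_i)$ for $i>j$. Suppose that
$$
|\hat\theta_{e_i}-\theta_F|<(1-2r+2rx_i)e_i\qquad\text{for all }i\ge j.
$$
Then $|\theta_j^\circ-\theta_F|<2e_j$, and $\operatorname{dist}(\theta_F,J_i)<2e_j$ for $i>j$. Hence $|\hat\theta-\theta_F|<\varepsilon$.

Since $1/r>2$, for all $i\ge j$ we have
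$$
x_i^2I_F(e_i)\ge(2-\eta)^2(1+\eta)^{(i-j)/b}I_F(e_j).
$$
Also $nI_F(e_j)\ge Kg^{1/r}$. Summing (30) over $i\ge j$ therefore gives
$$
\mathbb P_F(|\hat\theta-\theta_F|\ge\varepsilon)\le C_\eta\exp\bigl(-(1-\eta)(2-\eta)^2nI_F(e_j)\bigr).
$$
Finally, $4I_F(e_j)\ge2^{-1/b}(1+\eta)^{-1/r}I_F(\varepsilon)$. Taking $\eta$ small proves (13).

For the converse, consider the pair $F_0,F_1$ with $\varepsilon\to0$ and $nI\to\infty$. Fix $\lambda\in[0,1)$, and let $Q$ have density $e^{\lambda T-n\Lambda(\lambda)}$ with respect to $\mathbb P_0$. Under $Q$ the variance of $T$ is $O(nI)$. By (24) and Chebyshev's inequality, with $Q$-probability tending to one,
$$
\frac{d\mathbb P_0}{dQ}=e^{-(4\lambda^2+o(1))nI},\qquad\frac{d\mathbb P_1}{dQ}=e^{-(4(1-\lambda)^2+o(1))nI}.
$$
Hence, for any event $D$,
$$
\begin{aligned}
Q(D)\ge\tfrac12&\ \Longrightarrow\ \mathbb P_0(D)\ge e^{-(4\lambda^2+o(1))nI},\\
Q(D)<\tfrac12&\ \Longrightarrow\ \mathbb P_1(D^c)\ge e^{-(4(1-\lambda)^2+o(1))nI}.
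\end{aligned}\tag{31}
$$

Take $\varepsilon_n'=(\varepsilon_nn^{-r})^{1/2}$, $2\varepsilon=\varepsilon_n+\varepsilon_n'$, $\lambda=0$ and $D=\{\hat\theta\ge\theta_{F_0}+\varepsilon_n'\}$. By assumption, $Q(D)=\mathbb P_0(D)\to0$. On $D^c$ we have $\hat\theta<\theta_{F_1}-\varepsilon_n$. By (12), $4I(\varepsilon)\sim2^{-1/b}K(g\varepsilon_n)^{1/r}$. So (31) yields (14). $\square$

### Proof of Theorem 4

Put
$$
e_{ij}=(v_i+v_j)\varepsilon_n/2,\qquad x_{ij}=\beta_i\bigl((v_i+v_j)/2\bigr)^{-1/(2r)}.
$$
By (12), $x_{ij}^2I(e_{ij})\sim\beta_i^2I(\varepsilon_n)$. Condition (16) says that $x_{ij}+x_{ji}\le2$ for all $i,j$.

Suppose that $x_{ij}+x_{ji}>2$ for some $i,j$. Use (31) with $\varepsilon=e_{ij}$, $\lambda=x_{ij}/(x_{ij}+x_{ji})$ and $D=\{\hat\theta\ge\theta_{F_0}+v_i\varepsilon_n\}$. On $D^c$ we have $\hat\theta<\theta_{F_1}-v_j\varepsilon_n$. Since $2\lambda<x_{ij}$ and $2(1-\lambda)<x_{ji}$, either conclusion of (31) contradicts (15).

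Now assume (16). Put $a_{ij}=(1-2r+2rx_{ij})e_{ij}$, so that $a_{ij}+a_{ji}\le(v_i+v_j)\varepsilon_n$. Define
$$
\hat\theta=\min_i\max_j\bigl(\hat\theta_{e_{ij}}-a_{ij}+v_i\varepsilon_n\bigr).
$$
Fix $i$, and suppose that $|\hat\theta_{e_{ij}}-\theta_F|<a_{ij}$ for all $j$. Then $\hat\theta<\theta_F+v_i\varepsilon_n$. Moreover, as $e_{ji}=e_{ij}$, for every $j$ we have
$$
\hat\theta_{e_{ji}}-a_{ji}+v_j\varepsilon_n>\theta_F-a_{ij}-a_{ji}+v_j\varepsilon_n\ge\theta_F-v_i\varepsilon_n.
$$
Hence $\hat\theta>\theta_F-v_i\varepsilon_n$. By (30) and $c_F\ge c$, the supposition fails with probability at most $3N\exp(-(\beta_i^2+o(1))nI(\varepsilon_n))$. This proves (15). $\square$

It remains to prove the two lemmas. The first shows that, although $\psi$ is not monotone, the estimating equation is monotone near the true value with very high probability.

**Lemma 5.** *Let $\psi$ satisfy* (A) *and* (B), *let $x\in\mathbb R$, and put $S(\theta)=\sum_{i\le n}\psi(X_i^{-\exp\theta}/h)$. If $\varepsilon$ is small enough and $z^2\ge\varepsilon$, there is a statistic $\tilde\theta$ with the following property. For every $F\in\mathcal H$, outside an event of probability at most $\varepsilon e^{-z^2/\varepsilon}$,*
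$$
\operatorname{sign}(\tilde\theta-\theta)=\operatorname{sign}(S(\theta)-x)\qquad\text{whenever }|\theta-\theta_F|\le\sqrt\varepsilon.
$$

**Proof.** Let $G_n$ be the empirical d.f. of the r.v.s $Y_i=X_i^{-\alpha_F}$. Put $\eta=\varepsilon^{1/4}$ and
$$
\Omega=\Bigl\{\sup_{0<y\le4h}|G_n(y)-c_Fy|\le\eta c_Fh\Bigr\}.
$$
By (17), $G(y)-c_Fy=O(\varepsilon h)$ on $(0,4h]$. By (12), $nh\ge z^2/(C\varepsilon^2)$. Apply Bernstein's inequality at $O(1/\eta)$ equidistant points and use the monotonicity of $G_n$. Since $z^2\ge\varepsilon$, we get
$$
\mathbb P_F(\Omega^c)\le C\eta^{-1}\exp(-z^2\varepsilon^{-3/2}/C)\le\varepsilon e^{-z^2/\varepsilon}.
$$

Let $j=\lceil nch\rceil$, and let $X_{[i]}$ be the $i$th largest observation. Define a preliminary estimator $\theta^*$ by
$$
e^{\theta^*}=\ln2\big/\ln(X_{[j]}/X_{[2j]}),
$$
with $\theta^*=0$ if the denominator vanishes. For $i=j,2j$ we have $i/(nc_F)\in[hc/\bar c,3h]$. On $\Omega$, therefore, $|X_{[i]}^{-\alpha_F}-i/(nc_F)|\le\eta h$, and so $\theta^*-\theta_F=O(\eta)$. Put $W=[\theta^*-\sqrt\eta,\theta^*+\sqrt\eta]$ and
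$$
\tilde\theta=\theta^*-\sqrt\eta+\operatorname{Leb}\{\theta\in W:S(\theta)>x\}.
$$
On $\Omega$, the interior of $W$ contains $[\theta_F-\sqrt\varepsilon,\theta_F+\sqrt\varepsilon]$. It suffices to show that, on $\Omega$, the continuous function $S$ is strictly decreasing on $W$.

For $\theta\in W$ put $\gamma=e^{\theta_F-\theta}=1+O(\sqrt\eta)$ and $H_n(t)=G_n((ht)^\gamma)/(c_Fh)$. On $\Omega$,
$$
\sup_{0<t\le2}|H_n(t)-t|=O(\sqrt\eta\,|\ln\varepsilon|).
$$
Let $\chi_1(t)=\chi(t)\ln(h\max\{t,\varepsilon\})$. Since $\chi\ge0$ on $(0,\varepsilon)$, for all but finitely many $\theta\in W$ we have
$$
\frac{S'(\theta)}{nc_Fh}=\int\chi(t)\ln(ht)\,dH_n(t)\le\int\chi_1\,dH_n.
$$
By (A), the total variation of $\chi_1$ is $O(|\ln\varepsilon|)$. Integration by parts shows that the last integral equals $\int\chi_1(t)\,dt+O(\sqrt\eta\ln^2\varepsilon)$. By (B) and (21), this is $-K/r+o(1)<0$. $\square$

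The second lemma is a version of the argument of Bahadur and Ranga Rao [2]. We include the proof because we need uniformity in the distribution of the summands.

**Lemma 6.** *Let $\xi$ be a non-degenerate r.v. with cumulant generating function $\Lambda$, and let $\Lambda'(s)=0$ for some $s>0$.*

(a) *Suppose that $\Lambda$ is finite near $[0,s]$. Suppose that for every $\lambda\in[0,s]$ the third absolute central moment of $\xi$ under the law tilted by $e^{\lambda\xi}$ is at most $\rho\Lambda''(\lambda)$, where $\rho s\le1$. Let $S_n$ be a sum of $n$ independent copies of $\xi$, and put $z=\sqrt{-2n\Lambda(s)}$. Then, with an absolute constant $C$,*
$$
\bigl|\mathbb P(S_n\ge0)/\bar\Phi(z)-1\bigr|\le C\rho s(1+1/z).
$$

(b) *Suppose that the law of $\xi$ has an absolutely continuous component. Let $\xi_n\to\xi$ in distribution, and let the cumulant generating functions $\Lambda_n$ of $\xi_n$ converge to $\Lambda<\infty$ near $s$. If $S_n$ is a sum of $n$ independent copies of $\xi_n$ and $\tau_n$ is bounded, then*
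$$
\mathbb P(S_n\ge\tau_n)\sim\frac{\exp(n\min\Lambda_n-s\tau_n)}{s\sqrt{2\pi n\Lambda''(s)}}.
$$

*Both statements also hold for the events with strict inequalities.*

**Proof.** (a) We have $|\Lambda'''|\le\rho\Lambda''$ on $[0,s]$ and $-\Lambda(s)=\int_0^s\lambda\Lambda''(\lambda)\,d\lambda$. Hence $\zeta=s\sqrt{n\Lambda''(s)}$ satisfies $|\ln(\zeta/z)|\le\rho s/2$. Under the law tilted by $e^{sS_n}$, the r.v. $Z=S_n/\sqrt{n\Lambda''(s)}$ has mean $0$ and variance $1$, and
$$
\mathbb P(S_n\ge0)=e^{-z^2/2}\,\tilde{\mathbb E}\,e^{-\zeta Z}\mathbf 1\{Z\ge0\}.
$$
The function $e^{-\zeta x}\mathbf 1\{x\ge0\}$ has total variation $2$. By the Berry–Esseen inequality, the expectation equals $\Psi(\zeta)+O(\rho s/\zeta)$, where $\Psi(x)=e^{x^2/2}\bar\Phi(x)$.

The function $\Psi(x)$ decreases and $x\Psi(x)$ increases, so $|\ln(\Psi(\zeta)/\Psi(z))|\le\rho s/2$. Since $\Psi(z)\ge1/(C(1+z))$, the claim follows.

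(b) The points of minimum $s_n$ of $\Lambda_n$ tend to $s$. The laws of $\xi_n$ tilted by $e^{s_n\xi_n}$ are centred, and they converge, with all moments, to the tilted law of $\xi$. Hence, for large $n$, the moduli of their characteristic functions are at most $\exp(-\Lambda''(s)u^2/4)$ in a fixed neighbourhood of $u=0$. They are bounded away from $1$ on compact sets not containing $0$.

Let $m_n$ be the tilted law of $S_n-\tau_n$ multiplied by $\sqrt{2\pi n\Lambda''(s)}$. By Fourier inversion and dominated convergence, $\int\varphi\,dm_n\to\int\varphi(x)\,dx$ for every continuous integrable $\varphi$ whose Fourier transform has compact support. Take $\varphi(x)=e^{iux}\varphi_0(x)$ with a strictly positive $\varphi_0$ of this kind. The continuity theorem then shows that $m_n$ converges vaguely to Lebesgue measure (cf. [6], Chapter 10).

By the Berry–Esseen inequality, the $m_n$-measures of unit intervals are uniformly bounded. Hence $\int_{[0,\infty)}e^{-s_nx}\,m_n(dx)\to1/s$. It remains to note that
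$$
\mathbb P(S_n\ge\tau_n)=\frac{e^{n\Lambda_n(s_n)-s_n\tau_n}}{\sqrt{2\pi n\Lambda''(s)}}\int_{[0,\infty)}e^{-s_nx}\,m_n(dx).
$$
The proofs for strict inequalities are identical. $\square$
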